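\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Roll Critique for Higher-Order Asset Pricing Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that higher-order terms of almost any portfolios price the cross-section exactly in a linear factor economy with independent non-Gaussian shocks. For arbitrary return distributions, a generic portfolio is either an exact nonlinear pricing factor or is dominated by a portfolio with the same distribution shifted upward. What restricts a nonlinear model is the volatility of its stochastic discount factor, and we determine this volatility. With $K$ light-tailed shocks and $d$ randomly chosen portfolios, both numerous, the smallest variance over all functions of the portfolios exceeds the Hansen-Jagannathan bound by an explicit multiple of $(K/d)^D$ for typical risk premia. Here $D$ is the first degree at which monomials outnumber shocks. A polynomial of degree $D$ attains the minimum asymptotically, and no choice of portfolios improves its order.
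\end{abstract}

\section{Introduction}

Small linear factor models leave many anomalies unexplained, and the result is the ``factor zoo'' of Cochrane (2011). Borri, Chetverikov, Liu, and Tsyvinski (2026), henceforth BCLT, propose that much of the zoo is a higher-order manifestation of a few common factors. They form 57 powers and interactions of six standard factors and choose seven of them by a forward selection Fama-MacBeth procedure (FS-FMB). The cross-sectional $R^2$ rises from 31\% to 59\%, part of the gain survives out of sample, and only 7 of 148 zoo factors remain significant. In this paper, we determine when a stochastic discount factor (SDF) that is a nonlinear function of a few portfolios exists, and how volatile it has to be.

Our benchmark is an economy in which returns are linear in $K$ latent shocks and a linear SDF prices all assets. The researcher uses only $d<K$ portfolios as factors. By the argument of Roll (1977), a linear model in these factors is correct only if they span the tangency portfolio, which almost no $d$ portfolios do.

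We first show that higher-order terms reverse this conclusion. For any return distribution, a generic portfolio either is an exact nonlinear pricing factor, or is dominated by a nearby portfolio whose return has the same distribution plus a positive constant. If the shocks are independent, have all moments, and at most one is Gaussian, the powers of almost every single portfolio price all assets, whatever the risk premia. The 63 terms that BCLT use, built from almost any six portfolios, price every economy with at most 63 such shocks with nonzero skewness and excess kurtosis. In these economies, the $R^2$ of FS-FMB converges to one, both in sample and out of sample. Thus, fit alone shows neither that the zoo is generated by the chosen factors nor that these factors are special.

Our main result gives the cost of this fit. Let $\bar V$ be the smallest variance of an SDF that is a function of the $d$ portfolios, divided by the Hansen-Jagannathan (1991) bound and averaged over the direction of the risk premia. Let $p_D$ be the number of nonconstant monomials of degree at most $D$ in $d$ variables, and let $D$ be such that $p_{D-1}<K<p_D$. For independent light-tailed shocks and randomly chosen portfolios, we prove that
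\begin{equation}\label{eq:main}
\bar V=(1+o_P(1))\,\frac{D!}{\kappa_{D+1}^2}\left(\frac Kd\right)^{D}\frac{1-p_{D-1}/K}{1-K/p_D}
\end{equation}
as $d$ and $K/d$ grow, where $\kappa_{D+1}$ is the cumulant of order $D+1$ of the shocks. The minimum is over all measurable functions, and yet a polynomial of degree $D$ attains it asymptotically. In this sense the shortest Taylor expansion that can price the zoo is also the best nonlinear model. A separate bound, valid for every $d$ and $K$, shows that no choice of portfolios improves the order $(K/d)^D$.

We also ask whether positivity of the SDF could replace a volatility bound. With fat tails it cannot: almost any two portfolios support a bounded and strictly positive SDF for any risk premia. A volatility bound still has force as long as the shocks have finite kurtosis.

The paper contributes to the literature on nonlinear pricing kernels, which includes Kraus and Litzenberger (1976), Bansal and Viswanathan (1993), Harvey and Siddique (2000), Dittmar (2002), Chung, Johnson, and Schill (2006), and Almeida and Freire (2024). Pot\`i and Wang (2010) observe empirically that pricing by coskewness can require a very volatile SDF, and Cochrane and Sa\'a-Requejo (2000) advocate volatility bounds. We give the volatility that a nonlinear model needs when the premia are unrelated to its factors. Borri et al.\ (2024) and Liu et al.\ (2026) use the Kolmogorov-Arnold theorem to construct new factors. Our factors are ordinary portfolio returns.

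The paper also relates to critiques of cross-sectional tests. Reisman (1992), Nawalkha (1997), and Lewellen, Nagel, and Shanken (2010) show that a $K$-factor economy is priced by any $K$ proxies that have a nonsingular covariance with the true factors and are uncorrelated with idiosyncratic risk. We show when the powers of one portfolio supply all these proxies, and we compute how weak they are. The idea that non-Gaussian higher moments can act as instruments is classical; see Reiers\o l (1950), Kagan, Linnik, and Rao (1973), and Lewbel (1997).

Finally, our results concern the conditional mean of a random vector given a projection. Hall and Li (1993), Leeb (2013), and Steinberger and Leeb (2018) prove that it is nearly linear for most projections when $d/\log K$ is small, and they allow dependent coordinates. Pricing depends on the small nonlinear remainder. For independent coordinates, we obtain its size with the exact constant when $d$ is a power of $K$.

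Section \ref{sec:method} describes the model and the results on exact pricing. Section \ref{sec:vol} determines the volatility of the SDF. Section \ref{sec:add} treats fat tails and dependent shocks. The appendices contain the proofs.

\section{Methodology}\label{sec:method}

We begin with the economy and the objects that measure what a nonlinear model can do. We then characterize exact pricing and draw the consequence for forward selection.

\textbf{Notation.} We write $[K]=\{1,\dots,K\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ is the Euclidean norm of the entries of a matrix or tensor, and $\|\cdot\|_*$ is the trace norm. The relation $X\succeq Y$ means that $X-Y$ is positive semidefinite. For a multi-index $\nu$, we put $f^\nu=\prod_k f_k^{\nu_k}$ and $|\nu|=\sum_k\nu_k$, and we let $p_D=\binom{d+D}{D}-1$. ``Almost every'' refers to Lebesgue measure, and ``w.p.a.1'' stands for ``with probability approaching one.''

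\subsection{Model}

As in Ross (1976), excess returns satisfy
\begin{equation}\label{eq:model}
r_i=b_i^\top(\lambda+x)+\varepsilon_i,\qquad i\in[N].
\end{equation}
The vector of shocks $x\in\R^K$ has mean zero and identity covariance, $\lambda\in\R^K$ is the vector of risk premia, the exposures $b_i$ span $\R^K$, and $\varepsilon_i$ has finite variance with $\E[\varepsilon_i\mid x]=0$. The $K$ returns $\lambda_j+x_j$ play the role of the zoo. Any vector of returns with a nonsingular covariance matrix has this form with $K=N$ and $\varepsilon_i=0$.

The researcher's factors are the returns on $d$ well-diversified portfolios,
\[
f=A^\top(\lambda+x),\qquad v=f-\E[f]=\sum_{j\in[K]}a_jx_j,
\]
where $A$ is a $K\times d$ matrix with rows $a_j^\top$. An SDF is a square-integrable $m$ with $\E[m]=1$ and $\E[mr_i]=0$ for all $i$. Like BCLT, we do not require $m>0$ until Section \ref{sec:add}. If $m$ is a function of $x$, the pricing equations reduce to
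\begin{equation}\label{eq:price}
\E[mx]=-\lambda .
\end{equation}
The linear SDF $1-\lambda^\top x$ solves \eqref{eq:price} with the smallest variance, $\|\lambda\|^2$. This is the Hansen-Jagannathan bound for the zoo.

Let $\widehat x=\E[x\mid f]$ and
\[
M=\E[\widehat x\widehat x^\top].
\]
For a unit vector $u$, the number $u^\top Mu$ is the $R^2$ of the best nonlinear regression of $u^\top x$ on $f$. The matrix $M$ depends on $A$ but not on $\lambda$. If $m$ is a function of $f$, then $\E[mx]=\E[m\widehat x]$. Hence some function of $f$ is an SDF if and only if $\lambda$ is in the range of $M$. Projecting $m$ on the constant and $\widehat x$ shows that the least volatile such SDF is $1-\lambda^\top M^{+}\widehat x$, where $M^+$ is the Moore-Penrose inverse. Its variance is
\[
V(\lambda)=\lambda^\top M^{+}\lambda .
\]
We set $V(\lambda)=\infty$ when no such SDF exists. The average of $V(\lambda)/\|\lambda\|^2$ over the unit sphere is the \emph{variance multiplier}
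\[
\bar V=\tr(M^{-1})/K\geq1,
\]
which is infinite if $M$ is singular. When $x$ has all moments, we define $M_D$, $V_D(\lambda)$, and $\bar V_D$ in the same way for polynomials in $f$ of degree at most $D$, replacing $\widehat x$ by the projection of $x$ on these polynomials. Then $I\succeq M\succeq M_{D}\succeq M_{D-1}$.

\subsection{Exact Pricing}

Our first result makes no assumption beyond the model. It concerns a single portfolio, so that $A$ is a vector $a\in\R^K$.

\begin{theorem}[Pricing or Dominance]\label{thm:roll}
Let $d=1$.

(i) There is an open dense set of portfolios $a$ at which, for every $\lambda$, exactly one of the following holds:
\begin{itemize}
\item[(P)] some bounded function of $f$ is an SDF;
\item[(D)] there is a continuously differentiable curve $a(t)$ with $a(0)=a$ such that the distribution of $a(t)^\top x$ does not depend on $t$ and the expected return $a(t)^\top\lambda$ has a positive derivative at $t=0$.
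\end{itemize}

(ii) If $\E[\exp(c\|x\|)]<\infty$ for some $c>0$, then for every $\lambda$ the same alternative holds for almost every $a$. Under (P), some linear combination of a constant and at most $K$ powers of $v$ is also an SDF.
\end{theorem}

With Gaussian shocks, portfolios of equal variance have the same centered distribution. Alternative (D) then holds at every portfolio that is not proportional to $\lambda$, which is Roll's result. In general, (D) requires a direction that raises the mean while leaving the whole shape of the distribution unchanged. The next theorem shows that with non-Gaussian shocks such a direction typically does not exist.

We write $\kappa_{j,\ell}$ for the $\ell$th cumulant of $x_j$, so that $\kappa_{j,2}=1$. A finite set $\mathcal M$ of nonconstant monomials is \emph{hierarchical} if it contains every nonconstant divisor of each of its elements. Let $\mathcal C_{\mathcal M}$ be the span of the vectors $\E[xf^\nu]$ with $f^\nu\in\mathcal M$. By \eqref{eq:price}, the model with the factors in $\mathcal M$ prices all assets exactly if and only if $\lambda\in\mathcal C_{\mathcal M}$.

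\begin{theorem}[Almost Any Portfolios]\label{thm:generic}
Suppose that $x_1,\dots,x_K$ are independent and have finite moments of all orders.

(i) If at most one shock is Gaussian, there is a $D$ such that $M_D$ is nonsingular for every $d\geq1$ and almost every $A$. If two shocks are Gaussian and $d=1$, then $M$ is singular for every $A$.

(ii) Let $\mathcal M$ be hierarchical with degrees at most $D$, and suppose that $\kappa_{j,\ell}\neq0$ for all $j\in[K]$ and $3\leq\ell\leq D+1$. Then, for almost every $A$ and every $\lambda$,
\[
\dim\mathcal C_{\mathcal M}=\min\{K,|\mathcal M|\}.
\]
\end{theorem}

The six linear and 57 higher-order terms of BCLT form a hierarchical set with $D=3$. By part (ii), if there are $6\leq K\leq63$ shocks with nonzero skewness and excess kurtosis, almost any six portfolios and $K-6$ of their higher-order terms price every asset.

\begin{remark}[Relation to Literature]
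Dybvig and Ross (1982) study the portfolios that are optimal for some risk-averse investor, which corresponds to a positive and decreasing function of $f$. Theorem \ref{thm:roll} drops these shape restrictions, as cross-sectional regressions on higher-order terms do.
\end{remark}

\subsection{Forward Selection}

Suppose that we observe $T$ periods. Let $\bar r\in\R^N$ be the vector of average returns, let $\mu=\E[r]$, and let $\widehat C_\nu\in\R^N$ collect the sample covariances of returns with $f^\nu$. FS-FMB regresses $\bar r$ on the selected vectors $\widehat C_\nu$ without an intercept. From any initial set, it repeatedly adds the candidate that raises the uncentered $R^2$ the most, and it stops when no candidate raises it by more than a tolerance $\epsilon_T$. Let $\widehat\mu$ be the final vector of fitted values.

\begin{assumption}[Sampling]\label{as:sample}
The data are i.i.d.\ over time. The objects $K$, $A$, $\lambda$, $\mathcal M$, and the distribution of $x$ are fixed, and $x$ has all moments. The quantities $\|b_i\|$ and $\E[\varepsilon_i^4]$ are uniformly bounded, and $\|\mu\|^2/N$ is bounded away from zero.
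\end{assumption}

This assumption allows $N$ to be fixed or to grow with $T$ at any rate.

\begin{corollary}[Perfect Fit]\label{cor:fs}
Suppose that Assumption \ref{as:sample} and the conditions of Theorem \ref{thm:generic}(ii) hold, $K\leq|\mathcal M|$, and $\epsilon_T\to0$. For almost every $A$, the $R^2$ of FS-FMB converges in probability to one, and $\|\widehat\mu-\mu\|^2/N\to_P0$.
\end{corollary}

Since $\widehat\mu$ converges to the true expected returns, it also fits the average returns of a long holdout sample, and no further factor can raise the $R^2$ in the limit. The fit is a property of the population, so safeguards against overfitting do not remove it. There is no conflict with the estimation theory of BCLT. Here any $K+1$ population covariance vectors are linearly dependent, and their sparse eigenvalue condition excludes such dependence among small sets of candidates.

\section{Volatility Analysis}\label{sec:vol}

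The projection of any SDF in \eqref{eq:price} on the constant and $x$ is $1-\lambda^\top x$. Hence $\|\lambda\|^2/V(\lambda)$ is the $R^2$ from regressing the best nonlinear SDF on the zoo. If the zoo factors are in fact functions of $f$, then $M=I$ and $\bar V=1$. We now compute $\bar V$ when they are instead independent sources of risk.

\begin{assumption}[Shocks]\label{as:shocks}
The shocks are independent, and there are constants $J$ and $c_P$ such that for all $j\in[K]$: (i) $x_j$ has a locally absolutely continuous density $q_j$ on $\R$ with $\int(q_j')^2/q_j\leq J$; (ii) $\Var(\phi(x_j))\leq c_P\E[\phi'(x_j)^2]$ for all smooth functions $\phi$.
\end{assumption}

Part (i) bounds the Fisher information. Some such condition is needed, because a generic portfolio of discrete shocks reveals all of them. Part (ii) is the Poincar\'e inequality. It implies exponential tails, and it extends to functions of $x$ with the same constant (Bakry, Gentil, and Ledoux, 2014, Chapter 4). The assumption covers Laplace and logistic distributions, finite Gaussian mixtures, and gamma distributions with shape above two. We write $L=c_PJ$ and note that $L\geq1$.

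\subsection{Arbitrary Portfolios}

\begin{theorem}[Volatility Bound]\label{thm:bound}
Suppose that Assumption \ref{as:shocks} holds. For every $A$ and all integers $D\geq2$ and $n\geq2d$, the matrix $M$ has at most $p_{D-1}+3Dn$ eigenvalues greater than $(2Ld/n)^D$. Consequently, whenever $K>p_{D-1}$,
\begin{equation}\label{eq:lower}
\bar V\geq\frac{K-p_{D-1}}{2K}\left(\frac{K-p_{D-1}}{18LDd}\right)^D .
\end{equation}
\end{theorem}

The bound covers all measurable functions of $f$, and $D$ is a free parameter in it. For fixed $d$, it shows that $\bar V$ grows faster than every power of $K$.

\begin{remark}[Linear Equivalents and Approximate Pricing]
Take $D=2$, and let $\Pi$ project on the eigenvectors of $M$ with eigenvalues at most $(2Ld/n)^2$. Every function $m$ of $f$ satisfies $\|\Pi\E[mx]\|\leq(2Ld/n)\Var(m)^{1/2}$. Its pricing errors therefore obey
\[
\|\lambda+\E[mx]\|\geq\|\Pi\lambda\|-(2Ld/n)\Var(m)^{1/2}.
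\]
The term $\|\Pi\lambda\|$ is the pricing error of the linear model formed from the other eigenvectors, of which there are at most $d+6n$. Thus, at a given volatility and accuracy, all nonlinear functions of $d$ factors can be replaced by one set of $O(d)$ linear factors, however large the zoo is.
\end{remark}

\subsection{Asymptotic Theory}

We now let $d\to\infty$, with $K$ depending on $d$ and with $J$ and $c_P$ fixed.

\begin{assumption}[Random Portfolios]\label{as:random}
The entries of $A$ are i.i.d.\ $N(0,1/K)$ and independent of the shocks. For a fixed $D\geq2$, all shocks have the same cumulants $\kappa_D\neq0$ and $\kappa_{D+1}\neq0$, which do not depend on $d$.
\end{assumption}

Only the column space of $A$ matters for $M$, and this assumption makes it uniformly distributed. The matrix $M$ is computed for given $A$, and the probability statements below refer to the draw of $A$. For $D=2$, the condition on cumulants says that the shocks have a common nonzero skewness.

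\begin{assumption}[Growth Condition]\label{as:growth}
We have $K/d\to\infty$, $\limsup p_{D-1}/K<1$, and $\limsup K/p_D<1$.
\end{assumption}

As $D$ varies, this condition covers the whole range in which $K/d$ diverges and $K$ is polynomial in $d$, except for the transitions at which $K/p_D\to1$.

\begin{theorem}[Exact Volatility]\label{thm:exact}
Suppose that Assumptions \ref{as:shocks} -- \ref{as:growth} hold, and let
\[
V^*=\frac{D!}{\kappa_{D+1}^2}\left(\frac Kd\right)^D\frac{1-p_{D-1}/K}{1-K/p_D}.
\]
Then $\bar V/V^*\to_P1$ and $\bar V_D/V^*\to_P1$, whereas $\bar V_{D-1}=\infty$ for all large $d$. If, in addition, $\lambda$ is uniformly distributed on a sphere centered at zero and is independent of $A$, then
\[
\frac{V(\lambda)}{V^*\|\lambda\|^2}\to_P1\qquad\text{and}\qquad\frac{V_D(\lambda)}{V^*\|\lambda\|^2}\to_P1 .
\]
\end{theorem}

For example, when $d\ll K\ll d^2$, squares and pairwise interactions price the zoo. The standard deviation of the resulting SDF is asymptotically $\sqrt2K/(|\kappa_3|d)$ times the maximal Sharpe ratio, and no other function of the factors does better to first order.

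\begin{remark}[Small Zoos]\label{rem:small}
Suppose that Assumptions \ref{as:shocks} and \ref{as:random} hold with $D=2$, but that $K\geq d$ and $K/d$ stays bounded. Then $\bar V_2=O_P(1)$, as we show at the end of Appendix \ref{app:exact}. Quadratic terms of random portfolios therefore price a zoo of any fixed multiple of $d$ factors at a bounded multiple of the Hansen-Jagannathan bound. We do not obtain the exact constant in this regime or for fixed $d$.
\end{remark}

\begin{remark}[Empirical Content]
The results do not say that the interpretation of BCLT is wrong. Premia that are generated by a nonlinear SDF of moderate volatility lie mostly along the leading eigenvectors of $M$, whereas unrelated premia do not. The informative statistic is therefore the $R^2$ of the fitted SDF on traded returns, and a natural placebo replaces the six factors by random portfolios instead of adding white noise. The mimicking regressions that BCLT report for individual terms are evidence of this type.
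\end{remark}

\begin{remark}[Relation to Literature]
Transitions at $K\asymp d^D$ also occur in kernel regression (Ghorbani et al., 2021), and the factor $(1-K/p_D)^{-1}$ comes from the Marchenko-Pastur law for random tensors (Bryson, Vershynin, and Zhao, 2021). Those matrices are explicit, whereas $M$ is defined through a high-dimensional conditional expectation. Our main step is to show that the part of $M$ beyond degree $D-1$ is close in trace norm to an explicit matrix. It combines a cumulant expansion in the spirit of Barbour (1986) with projections of scores, as in Zamir (1998). The use of the Poincar\'e inequality to control Fisher information follows Johnson and Barron (2004) and Artstein et al.\ (2004).
\end{remark}

\section{Additional Results}\label{sec:add}

We next relax the two distributional restrictions in Assumption \ref{as:shocks}: light tails and independence.

\subsection{Fat tails and positive SDFs}

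\begin{assumption}[Fat Tails]\label{as:tails}
Conditionally on $\|x\|>t$, the pair $(\|x\|/t,\,x/\|x\|)$ converges in distribution as $t\to\infty$ to an independent pair $(Y,Z)$. Here $\Pr(Y>y)=y^{-\alpha}$ for $y\geq1$ and some $\alpha>2$, and the support of $Z$ is a finite set whose convex hull contains zero in its interior.
\end{assumption}

This is multivariate regular variation with finitely many types of extreme events. It holds for independent Student shocks with $\alpha$ degrees of freedom, and it leaves dependence outside the tails unrestricted.

\begin{theorem}[Fat Tails]\label{thm:tails}
(i) Suppose that Assumption \ref{as:tails} holds and $d\geq2$. For almost every $A$, every $\lambda$, and every $\eta\in(0,1)$, some bounded function $m$ of $f$ with $m\geq1-\eta$ is an SDF.

(ii) Suppose that the shocks are independent, satisfy Assumption \ref{as:shocks}(i), and have $\E[x_j^4]\leq k_4$. Then, for every $A$,
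\[
\tr M\leq C_0d\quad\text{and}\quad\bar V\geq\frac{K}{C_0d},\qquad\text{where }C_0=1+\frac{J(k_4+3)}2 .
\]
\end{theorem}

Part (i) is a rare-event construction in the spirit of Rietz (1988). The direction of an extreme move in two portfolios reveals which event has occurred, so each type of event can be given its own price. Both parts apply to Student shocks with more than four degrees of freedom. In that economy, positivity places no restriction on premia, while a volatility bound does.

\subsection{Dependent shocks}

Suppose first that $x=\sigma z$, where $z$ has independent standardized components and $\sigma>0$ is an independent common volatility with $\E[\sigma^2]=1$. If $\sigma$ has all moments, then $\E[xv^\nu]=\E[\sigma^{|\nu|+1}]\E[z(A^\top z)^\nu]$. Together with the constant, a hierarchical set spans the same functions whether its monomials are taken in $f$ or in $v$. The exact pricing statements of Theorem \ref{thm:generic} thus pass from $z$ to $x$. Moreover, $\E[x\mid f,\sigma]=\sigma\E[z\mid A^\top z]$, so the matrix $M$ for $z$ dominates the one for $x$. All our lower bounds on $\bar V$ therefore pass from $z$ to $x$ as well, with no further condition on $\sigma$.

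Exact pricing is also the generic case among dependent distributions. Take any standardized distribution with all moments, and mix it with weight $\eta$ on a distribution as in Theorem \ref{thm:generic}(ii). The vectors $\E[xf^\nu]$ are affine in $\eta$, and for almost every $A$ one of their maximal minors is nonzero at $\eta=1$. Hence $\dim\mathcal C_{\mathcal M}=\min\{K,|\mathcal M|\}$ for all but finitely many $\eta\in[0,1]$.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Almeida, C., and G. Freire (2024): ``Which (Nonlinear) Factor Models?'' Working paper.
\item Artstein, S., K. Ball, F. Barthe, and A. Naor (2004): ``On the Rate of Convergence in the Entropic Central Limit Theorem,'' \emph{Probability Theory and Related Fields}, 129.
\item Avram, F., and M. Taqqu (1987): ``Noncentral Limit Theorems and Appell Polynomials,'' \emph{Annals of Probability}, 15.
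\item Bai, Z., and W. Zhou (2008): ``Large Sample Covariance Matrices without Independence Structures in Columns,'' \emph{Statistica Sinica}, 18.
\item Bakry, D., I. Gentil, and M. Ledoux (2014): \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer.
\item Bansal, R., and S. Viswanathan (1993): ``No Arbitrage and Arbitrage Pricing: A New Approach,'' \emph{Journal of Finance}, 48.
\item Barbour, A. (1986): ``Asymptotic Expansions Based on Smooth Functions in the Central Limit Theorem,'' \emph{Probability Theory and Related Fields}, 72.
\item Borri, N., D. Chetverikov, Y. Liu, and A. Tsyvinski (2024): ``One Factor to Bind the Cross-Section of Returns,'' arXiv:2404.08129.
\item Borri, N., D. Chetverikov, Y. Liu, and A. Tsyvinski (2026): ``Higher-Order Asset Pricing Factors via Forward Selection Fama-MacBeth Regression,'' arXiv:2503.23501, version of March 2026.
\item Bryson, J., R. Vershynin, and H. Zhao (2021): ``Marchenko-Pastur Law with Relaxed Independence Conditions,'' \emph{Random Matrices: Theory and Applications}, 10.
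\item Chung, Y., H. Johnson, and M. Schill (2006): ``Asset Pricing When Returns Are Nonnormal: Fama-French Factors versus Higher-Order Systematic Comoments,'' \emph{Journal of Business}, 79.
\item Cochrane, J. (2011): ``Presidential Address: Discount Rates,'' \emph{Journal of Finance}, 66.
\item Cochrane, J., and J. Sa\'a-Requejo (2000): ``Beyond Arbitrage: Good-Deal Asset Price Bounds in Incomplete Markets,'' \emph{Journal of Political Economy}, 108.
\item Dittmar, R. (2002): ``Nonlinear Pricing Kernels, Kurtosis Preference, and Evidence from the Cross Section of Equity Returns,'' \emph{Journal of Finance}, 57.
\item Dybvig, P., and S. Ross (1982): ``Portfolio Efficient Sets,'' \emph{Econometrica}, 50.
\item Ghorbani, B., S. Mei, T. Misiakiewicz, and A. Montanari (2021): ``Linearized Two-Layers Neural Networks in High Dimension,'' \emph{Annals of Statistics}, 49.
\item Hall, P., and K.-C. Li (1993): ``On Almost Linearity of Low Dimensional Projections from High Dimensional Data,'' \emph{Annals of Statistics}, 21.
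\item Hansen, L., and R. Jagannathan (1991): ``Implications of Security Market Data for Models of Dynamic Economies,'' \emph{Journal of Political Economy}, 99.
\item Harvey, C., and A. Siddique (2000): ``Conditional Skewness in Asset Pricing Tests,'' \emph{Journal of Finance}, 55.
\item Janson, S. (1997): \emph{Gaussian Hilbert Spaces}, Cambridge University Press.
\item Johnson, O., and A. Barron (2004): ``Fisher Information Inequalities and the Central Limit Theorem,'' \emph{Probability Theory and Related Fields}, 129.
\item Kagan, A., Yu. Linnik, and C. R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}, Wiley.
\item Kraus, A., and R. Litzenberger (1976): ``Skewness Preference and the Valuation of Risk Assets,'' \emph{Journal of Finance}, 31.
\item Leeb, H. (2013): ``On the Conditional Distributions of Low-Dimensional Projections from High-Dimensional Data,'' \emph{Annals of Statistics}, 41.
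\item Lewbel, A. (1997): ``Constructing Instruments for Regressions with Measurement Error When No Additional Data Are Available, with an Application to Patents and R\&D,'' \emph{Econometrica}, 65.
\item Lewellen, J., S. Nagel, and J. Shanken (2010): ``A Skeptical Appraisal of Asset Pricing Tests,'' \emph{Journal of Financial Economics}, 96.
\item Liu, P., M. Wang, Y. Xu, and H. Zhang (2026): ``The Hidden Structure of the Factor Zoo: When Asset Pricing Meets Kolmogorov-Arnold,'' arXiv:2611.41373.
\item Madan, V., M. Singh, U. Tantipongpipat, and W. Xie (2019): ``Combinatorial Algorithms for Optimal Design,'' \emph{Conference on Learning Theory}.
\item Marcinkiewicz, J. (1939): ``Sur une propri\'et\'e de la loi de Gauss,'' \emph{Mathematische Zeitschrift}, 44.
\item Nawalkha, S. (1997): ``A Multibeta Representation Theorem for Linear Asset Pricing Theories,'' \emph{Journal of Financial Economics}, 46.
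\item Pot\`i, V., and D. Wang (2010): ``The Coskewness Puzzle,'' \emph{Journal of Banking and Finance}, 34.
\item Reiers\o l, O. (1950): ``Identifiability of a Linear Relation between Variables Which Are Subject to Error,'' \emph{Econometrica}, 18.
\item Reisman, H. (1992): ``Reference Variables, Factor Structure, and the Approximate Multibeta Representation,'' \emph{Journal of Finance}, 47.
\item Rietz, T. (1988): ``The Equity Risk Premium: A Solution,'' \emph{Journal of Monetary Economics}, 22.
\item Roll, R. (1977): ``A Critique of the Asset Pricing Theory's Tests, Part I,'' \emph{Journal of Financial Economics}, 4.
\item Ross, S. (1976): ``The Arbitrage Theory of Capital Asset Pricing,'' \emph{Journal of Economic Theory}, 13.
\item Steinberger, L., and H. Leeb (2018): ``On Conditional Moments of High-Dimensional Random Vectors Given Lower-Dimensional Projections,'' \emph{Bernoulli}, 24.
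\item Vershynin, R. (2012): ``Introduction to the Non-Asymptotic Analysis of Random Matrices,'' in \emph{Compressed Sensing}, Cambridge University Press.
\item Zamir, R. (1998): ``A Proof of the Fisher Information Inequality via a Data Processing Argument,'' \emph{IEEE Transactions on Information Theory}, 44.
\end{list}}

\newpage
\appendix
\begin{center}APPENDICES\end{center}

Appendix \ref{app:pricing} proves the results of Section \ref{sec:method}. Appendices \ref{app:bound}, \ref{app:exact}, and \ref{app:tails} prove Theorems \ref{thm:bound}, \ref{thm:exact}, and \ref{thm:tails}. Appendix \ref{app:tech} collects two lemmas on matrices.

\section{Proofs of Theorems \ref{thm:roll} and \ref{thm:generic} and Corollary \ref{cor:fs}}\label{app:pricing}

\begin{proof}[Proof of Theorem \ref{thm:roll}]
(i) Let $\phi$ range over the functions $y\mapsto\cos(\theta y)$ and $y\mapsto\sin(\theta y)$, $\theta\in\R$. The function $\Phi_\phi(a)=\E[\phi(a^\top x)]$ is continuously differentiable with gradient $\E[x\phi'(a^\top x)]$. Let $\mathcal C(a)$ be the span of these gradients. A vector $u$ is orthogonal to $\mathcal C(a)$ if and only if $\E[u^\top x\,e^{\mathrm i\theta v}]=0$ for all $\theta$. By uniqueness of Fourier transforms, this means that $\E[u^\top x\mid v]=0$. Thus $\mathcal C(a)$ is the range of $M$.

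The function $\dim\mathcal C(a)$ is lower semicontinuous and takes finitely many values. In any open set, it is constant near a point at which it attains its maximum over that set. It is therefore locally constant on an open dense set. Fix $a$ in this set.

If $\lambda\in\mathcal C(a)$, then $\lambda=\E[xg(v)]$ for a finite linear combination $g$ of the bounded functions $\phi'$. Then $m=1-g(v)+\E[g(v)]$ solves \eqref{eq:price}, and (P) holds.

If $\lambda\notin\mathcal C(a)$, choose functions $\Phi_{\phi_1},\dots,\Phi_{\phi_k}$ whose gradients at $a$ form a basis of $\mathcal C(a)$. Since the dimension is locally constant, their gradients form a basis of $\mathcal C(\tilde a)$ for all $\tilde a$ near $a$. By the implicit function theorem, their common level set through $a$ is locally a $C^1$ manifold with tangent space $\mathcal C(\tilde a)^\perp$ at $\tilde a$. Take a curve $a(t)$ in this manifold whose velocity at $a$ is the projection of $\lambda$ on $\mathcal C(a)^\perp$. Every $\Phi_\phi$ has zero derivative along the curve, so the characteristic function of $a(t)^\top x$ is constant. The derivative of $a(t)^\top\lambda$ at zero is the squared norm of the projection, which is positive. Thus (D) holds.

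Finally, the initial velocity of any curve in (D) is orthogonal to $\mathcal C(a)$ but not to $\lambda$. Then $\lambda$ is outside the range of $M$, and (P) fails.

(ii) The function $\theta\mapsto\E[u^\top x\,e^{\mathrm i\theta v}]$ is now analytic in a strip around the real line. It vanishes identically if and only if all its derivatives at zero vanish. Hence $\mathcal C(a)$ is also the span of the vectors $\E[xv^k]$, $k\geq1$. At most $K$ of them form a basis, which gives the polynomial SDF. The entries of these vectors are polynomials in $a$. Their rank therefore equals its maximal value outside the zero set of a nonzero minor, and the same is true after $\lambda$ is appended. Outside these two closed null sets, part (i) applies, and $\lambda\in\mathcal C(a)$ if and only if the two maximal ranks are equal. This condition does not depend on $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
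By independence, we have the identity of formal power series in $\theta\in\R^d$
\[
\E[x_je^{\theta^\top f}]=\E[e^{\theta^\top f}]\sum_{\ell\geq1}\frac{\kappa_{j,\ell+1}}{\ell!}(a_j^\top\theta)^\ell .
\]
Define $z_\nu=(\kappa_{j,|\nu|+1}a_j^\nu)_{j\in[K]}$. Comparing coefficients gives
\[
\E[xf^\nu]=\sum_{0\neq\nu'\leq\nu}\binom{\nu}{\nu'}\E[f^{\nu-\nu'}]\,z_{\nu'} .
\]
This system is triangular with unit diagonal. For hierarchical $\mathcal M$, the space $\mathcal C_{\mathcal M}$ is thus the column space of the matrix with columns $z_\nu$, $f^\nu\in\mathcal M$. That matrix does not depend on $\lambda$.

For part (ii), the $j$th row of the matrix depends only on $a_j$. As $a_j$ varies, it spans $\R^{|\mathcal M|}$, because distinct monomials are linearly independent and the cumulants are nonzero. We can therefore choose $\min\{K,|\mathcal M|\}$ rows in turn, each outside the span of the previous ones. Some minor of this order is then a nonzero polynomial in $A$, and it is nonzero almost everywhere.

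For part (i), it suffices to use the first portfolio, so let $d=1$. By Marcinkiewicz (1939), the exponential of a polynomial of degree above two is not a characteristic function. A distribution with finitely many nonzero cumulants has an entire characteristic function of exponential-polynomial form. Hence each non-Gaussian shock has infinitely many nonzero cumulants. Choose distinct $\ell_1,\dots,\ell_K\geq1$ with $\kappa_{j,\ell_j+1}\neq0$, taking $\ell_j=1$ for the Gaussian shock if there is one. The determinant of $(\kappa_{j,\ell_k+1}a_j^{\ell_k})_{j,k}$ contains the monomial $\prod_ja_j^{\ell_j}$ with a nonzero coefficient. The first claim follows with $D=\max_j\ell_j$. If $x_1$ and $x_2$ are Gaussian, take a nonzero $(u_1,u_2)$ orthogonal to $(a_1,a_2)$. Then $u_1x_1+u_2x_2$ is independent of $f$, so $M$ is singular.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fs}]
In this proof, inner products on $\R^N$ are divided by $N$, and norms are scaled accordingly. Let $C_\nu=(b_i^\top\E[xf^\nu])_{i\in[N]}$. By Theorem \ref{thm:generic}(ii), $\mu=\sum_\nu\psi_\nu C_\nu$ for fixed coefficients $\psi_\nu$. The variances of $r_i$ and $r_i(f^\nu-\E[f^\nu])$ are uniformly bounded. Markov's inequality then gives $\|\bar r-\mu\|=O_P(T^{-1/2})$ and $\|\widehat C_\nu-C_\nu\|=O_P(T^{-1/2})$.

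Let $e=\bar r-\widehat\mu$. It is orthogonal to the selected vectors. Adding another nonzero $\widehat C_\nu$ would lower $\|e\|^2$ by at least $\langle e,\widehat C_\nu\rangle^2/\|\widehat C_\nu\|^2$. The stopping rule thus implies $|\langle e,\widehat C_\nu\rangle|\leq\epsilon_T^{1/2}\|\bar r\|\|\widehat C_\nu\|$ for all candidates. Hence
\[
\|e\|^2=\langle e,\bar r\rangle=\sum_\nu\psi_\nu\langle e,\widehat C_\nu\rangle+O_P(T^{-1/2})=O_P(\epsilon_T^{1/2}+T^{-1/2}).
\]
Both claims follow, since $\|\bar r\|$ is bounded away from zero w.p.a.1.
\end{proof}

\section{Proof of Theorem \ref{thm:bound}}\label{app:bound}

Assumption \ref{as:shocks} is in force in this appendix and the next. Let $\mathcal G$ be the class of smooth functions $g$ on $\R^d$ such that $g$ and each of its derivatives grow at most polynomially. The variables $g(v)$ are dense among the square-integrable functions of $v$. For a linear functional $R$ on $\mathcal G$, let $\|R\|\in[0,\infty]$ be the smallest constant with $|R(g)|\leq\|R\|\E[g(v)^2]^{1/2}$ for all $g$. If it is finite, then $R(g)=\E[\varrho\,g(v)]$ for a unique function $\varrho$ of $v$, the \emph{representer} of $R$, and $\E[\varrho^2]=\|R\|^2$. We write $\partial_z$ for the derivative in the direction $z\in\R^d$.

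Let $\rho_i=-q_i'(x_i)/q_i(x_i)$ be the score of shock $i$. For $S\subset[K]$, define
\[
v_S=\sum_{i\in S}a_ix_i,\qquad \Sigma_S=\sum_{i\in S}a_ia_i^\top,\qquad
h(z\mid S)=\min\Big\{\|w\|^2\colon\sum_{i\in S}w_ia_i=z\Big\},
\]
where the minimum of the empty set is infinite. If $\Sigma_S$ is invertible, the minimizer is $w_i=a_i^\top\Sigma_S^{-1}z$, and $h(z\mid S)=z^\top\Sigma_S^{-1}z$. With $w$ the minimizer, let
\[
\zeta(z\mid S)=\E\Big[\sum_{i\in S}w_i\rho_i\Bigm|v_S\Big].
\]
The proof rests on two lemmas. The first says that groups of shocks smooth an arbitrary function of $v$. The second uses this smoothness to expand its covariance with one shock.

\begin{lemma}\label{lem:parts}
Let $S_1,\dots,S_D$ be disjoint sets with union $S$ and with $h(z\mid S_l)<\infty$. The variables $\zeta(z\mid S_l)$ are independent, have mean zero, and have variances at most $Jh(z\mid S_l)$. For all $g\in\mathcal G$,
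\[
\E\big[\partial_z^Dg(v)\bigm|(x_i)_{i\notin S}\big]=\E\Big[g(v)\prod_{l\in[D]}\zeta(z\mid S_l)\Bigm|(x_i)_{i\notin S}\Big].
\]
\end{lemma}

\begin{proof}
If $\phi$ is smooth and $\phi,\phi'$ grow at most polynomially, both $\phi q_i$ and its derivative are integrable. Hence $\E[\phi'(x_i)]=\E[\phi(x_i)\rho_i]$. In particular, $\E[\rho_i]=0$ and $\E[x_i\rho_i]=1$. The first claims follow from independence and Jensen's inequality. Since $\partial_zg(v)=\sum_{i\in S_l}w_i\,\partial g(v)/\partial x_i$, integrating over the shocks in $S_l$ replaces one derivative $\partial_z$ by the factor $\zeta(z\mid S_l)$. This factor does not depend on the other groups, so we can repeat the step for $l=1,\dots,D$.
\end{proof}

Define the Appell polynomials $Q_{j,\ell}$ (see Avram and Taqqu, 1987) by
\[
\frac{e^{ty}}{\E[e^{tx_j}]}=\sum_{\ell\geq0}Q_{j,\ell}(y)\frac{t^\ell}{\ell!}.
\]
Then $Q_{j,0}=1$ and $Q_{j,1}(y)=y$. For $\ell\geq1$, the generating function gives
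\begin{equation}\label{eq:appell}
Q_{j,\ell}'=\ell Q_{j,\ell-1},\qquad\E[Q_{j,\ell}(x_j)]=0,\qquad\E[x_jQ_{j,\ell}(x_j)]=\kappa_{j,\ell+1}.
\end{equation}
For $g\in\mathcal G$, let $G_j(y)=\E[g(a_jy+v_{[K]\setminus\{j\}})]$ and
\[
G_{j,D}=G_j-\sum_{\ell=0}^{D-1}\frac{\E[\partial_{a_j}^\ell g(v)]}{\ell!}Q_{j,\ell}.
\]
The remainder of the cumulant expansion is the functional
\begin{equation}\label{eq:rem}
R_{j,D}(g)=\E[x_jG_{j,D}(x_j)]=\E[x_jg(v)]-\sum_{\ell=1}^{D-1}\frac{\kappa_{j,\ell+1}}{\ell!}\E[\partial_{a_j}^\ell g(v)].
\end{equation}
Let $\mathcal Z_{D-1}$ be the span of the vectors $z_\nu$ from Appendix \ref{app:pricing} with $1\leq|\nu|\leq D-1$. Its dimension is at most $p_{D-1}$. Viewed as a vector indexed by $j$, the last sum in \eqref{eq:rem} belongs to $\mathcal Z_{D-1}$ for every $g$. Therefore,
\begin{equation}\label{eq:agree}
\E[u^\top x\,g(v)]=\sum_{j\in[K]}u_jR_{j,D}(g)\qquad\text{for all }u\perp\mathcal Z_{D-1}\text{ and }g\in\mathcal G .
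\end{equation}

\begin{lemma}\label{lem:rem}
Let $S_1,\dots,S_D$ be disjoint subsets of $[K]\setminus\{j\}$ with $h(a_j\mid S_l)<\infty$. Then
\[
\E[G_{j,D}(x_j)^2]\leq L^D\,\E[g(v)^2]\prod_{l\in[D]}h(a_j\mid S_l),
\qquad\text{and so}\qquad
\|R_{j,D}\|^2\leq L^D\prod_{l\in[D]}h(a_j\mid S_l).
\]
\end{lemma}

\begin{proof}
We have $G_j^{(\ell)}(x_j)=\E[\partial_{a_j}^\ell g(v)\mid x_j]$. By \eqref{eq:appell}, the derivatives of $G_{j,D}$ of orders $0,\dots,D-1$ have mean zero, and its derivative of order $D$ is $G_j^{(D)}$. Applying the Poincar\'e inequality $D$ times gives $\E[G_{j,D}(x_j)^2]\leq c_P^D\E[G_j^{(D)}(x_j)^2]$. By Lemma \ref{lem:parts} and the Cauchy-Schwarz inequality,
\[
G_j^{(D)}(x_j)^2\leq\E[g(v)^2\mid x_j]\prod_{l\in[D]}Jh(a_j\mid S_l).
\]
Taking expectations gives the first bound. The second follows from $\E[x_j^2]=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
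Label the shocks so that $\|R_{j,D}\|$ is nonincreasing in $j$. Let $n'\geq2d$ be an integer with $Dn'<K$. Apply Lemma \ref{lem:subset} $D$ times, each time to the indices not yet selected. This produces $D$ disjoint sets of size $n'$ such that $h(a_j\mid S_l)\leq2d/n'$ for all $l$ and all $j$ outside their union. By Lemma \ref{lem:rem},
\[
\|R_{j,D}\|^2\leq(2Ld/n')^D\qquad\text{for all }j>Dn'.
\]
Let $\theta=(2Ld/n)^D$. Using $n'=2^kn$ for $2^kDn<j\leq2^{k+1}Dn$, and recalling that $D\geq2$, we get
\[
\sum_{j>Dn}\|R_{j,D}\|^2\leq\sum_{k\geq0}2^kDn\,2^{-kD}\theta\leq2Dn\theta .
\]
Let $U$ consist of the vectors $u\perp\mathcal Z_{D-1}$ with $u_j=0$ for $j\leq Dn$. Its codimension is at most $p_{D-1}+Dn$. For $u\in U$, \eqref{eq:agree} gives $u^\top\widehat x=\sum_{j>Dn}u_j\varrho_j$, where $\varrho_j$ represents $R_{j,D}$. The quadratic form of $M$ restricted to $U$ thus has trace at most $2Dn\theta$, and so it has at most $2Dn$ eigenvalues above $\theta$. It follows that $u^\top Mu\leq\theta\|u\|^2$ on a subspace of codimension at most $p_{D-1}+3Dn$. The Courant-Fischer theorem gives the first claim.

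Next, let $K'=K-p_{D-1}$. If $K'<12Dd$, the right-hand side of \eqref{eq:lower} is below one, and there is nothing to prove. Otherwise, $n=\lfloor K'/(6D)\rfloor$ satisfies $n\geq2d$ and $n\geq K'/(9D)$. At least $K'/2$ eigenvalues of $M$ are then at most $(18LDd/K')^D$, which gives \eqref{eq:lower}.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Expectations in this appendix are over the shocks, for given $A$. Let $\delta=d/K$ and, for $\ell\in\{D-1,D\}$, let
\[
c_\ell=\kappa_{\ell+1}^2\delta^\ell/\ell!\qquad\text{and}\qquad n_\ell=\binom d\ell .
\]
Note that $n_\ell/p_\ell\to1$. Let $\varphi_{j,\ell}\in\R^{n_\ell}$ list the products of $\ell$ distinct coordinates of the standard Gaussian vector $\sqrt Ka_j$, and let
\[
H_\ell=(\varphi_{j,\ell}^\top\varphi_{k,\ell}/n_\ell)_{j,k\in[K]} .
\]

The singular values of a standard Gaussian $k\times k'$ matrix with $k\geq k'$ lie within $\sqrt{k'}+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012, Corollary 5.35). Since $\delta\to0$ and $\log K=o(d)$, it follows that
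\begin{equation}\label{eq:gauss}
\max_{j\in[K]}\big|\|a_j\|^2/\delta-1\big|\to_P0\qquad\text{and}\qquad\|\Sigma_S-\beta I\|\to_P0
\end{equation}
for any nonrandom sets $S$ with $|S|/K\to\beta>0$. In particular, $\|A\|\to_P1$.

By \eqref{eq:gauss} and Lemma \ref{lem:rem}, every $R_{j,D}$ has a representer $\varrho_j$ w.p.a.1. Let $\Gamma=(\E[\varrho_j\varrho_k])_{j,k\in[K]}$. By \eqref{eq:agree}, the quadratic forms of $M$ and $\Gamma$ agree on $\mathcal Z_{D-1}^\perp$. We bound $\Gamma$ from below as a matrix and from above in trace, and the two bounds will match.

\begin{lemma}\label{lem:poly}
Let $\ell\in\{D-1,D\}$, $u\in\R^K$, and $\Theta=\sum_ju_ja_j^{\otimes\ell}$. For every $A$, there is a polynomial $g$ of degree at most $\ell$ such that
\begin{gather*}
\E[u^\top x\,g(v)]=\sum_{j\in[K]}u_jR_{j,\ell}(g)=\kappa_{\ell+1}\|\Theta\|_F^2,\\
\E[g(v)^2]^{1/2}\leq\Big(\sqrt{\ell!}\,\|A\|^\ell+C\|A\|^{\ell-1}\max_j\|a_j\|\Big)\|\Theta\|_F,
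\end{gather*}
where $C$ depends only on $\ell$ and $c_P$.
\end{lemma}

\begin{proof}
For a symmetric tensor $\Xi$ of order $\ell$ on $\R^K$, let
\[
W(\Xi)=\sum_{\mathbf i\in[K]^\ell}\Xi_{\mathbf i}\prod_{j\in[K]}Q_{j,\nu_j(\mathbf i)}(x_j),
\]
where $\nu_j(\mathbf i)$ counts the occurrences of $j$ in $\mathbf i$. By \eqref{eq:appell} and independence,
\[
\E[W(\Xi)]=0,\qquad\E[x_jW(\Xi)]=\kappa_{\ell+1}\Xi_{j,\dots,j},\qquad\frac{\partial W(\Xi)}{\partial x_j}=\ell\,W(\Xi_{j,\cdot}).
\]
Thus all partial derivatives of $W(\Xi)$ of order below $\ell$ have mean zero. Applying the Poincar\'e inequality for $x$ a total of $\ell$ times gives $\E[W(\Xi)^2]\leq c_P^\ell(\ell!)^2\|\Xi\|_F^2$. If $\Xi$ vanishes whenever an index is repeated, then $W(\Xi)$ is multilinear, and $\E[W(\Xi)^2]=\ell!\|\Xi\|_F^2$.

Now take $\Xi=\sum_ju_j(Aa_j)^{\otimes\ell}$, whose entries are $\langle\Theta,a_{i_1}\otimes\dots\otimes a_{i_\ell}\rangle$. The variable $W(w^{\otimes\ell})$ is the $\ell$th derivative of $e^{tw^\top x}/\E[e^{tw^\top x}]$ at $t=0$, which is a polynomial of degree $\ell$ in $w^\top x$. Since $(Aa_j)^\top x=a_j^\top v$, we have $W(\Xi)=g(v)$ for a polynomial $g$ of degree at most $\ell$. The sum subtracted in \eqref{eq:rem} vanishes for this $g$, and $\sum_ju_j\Xi_{j,\dots,j}=\|\Theta\|_F^2$. This proves the equalities.

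For the inequality, split $\Xi$ into its entries with distinct indices and the rest. Both parts are symmetric, and the first has norm at most $\|\Xi\|_F\leq\|A\|^\ell\|\Theta\|_F$. Every $d\times d$ matrix $X$ satisfies
\[
\sum_{i\in[K]}(a_i^\top Xa_i)^2\leq\max_i\|a_i\|^2\,\|A\|^2\|X\|_F^2 .
\]
Applying this to each pair of positions in which an index can be repeated shows that the second part has squared norm at most $\binom\ell2\max_i\|a_i\|^2\|A\|^{2\ell-2}\|\Theta\|_F^2$. Use the exact variance for the first part and the Poincar\'e bound for the second.
\end{proof}

Keeping only the entries of $\Theta$ with distinct indices gives
\begin{equation}\label{eq:theta}
\|\Theta\|_F^2\geq\ell!\,n_\ell K^{-\ell}u^\top H_\ell u=(1-o(1))\,\delta^\ell u^\top H_\ell u .
\end{equation}
By the Cauchy-Schwarz inequality, $u^\top M_\ell u\cdot\E[g(v)^2]\geq\kappa_{\ell+1}^2\|\Theta\|_F^4$, and for $\ell=D$ the same holds with $\Gamma$ in place of $M_\ell$. Together with \eqref{eq:gauss}, this yields
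\begin{equation}\label{eq:below}
M_\ell\succeq(1-o_P(1))\,c_\ell H_\ell\qquad\text{and}\qquad\Gamma\succeq(1-o_P(1))\,c_DH_D .
\end{equation}

\begin{lemma}\label{lem:trace}
We have $\tr\Gamma\leq(1+o_P(1))\,c_DK$.
\end{lemma}

\begin{proof}
Fix an integer $s\geq D+2$, and split $[K]$ into nonrandom blocks $S_1,\dots,S_s$ whose sizes differ by at most one. By \eqref{eq:gauss}, $h(a_j\mid S_l)=(1+o_P(1))s\delta$ uniformly in $j$ and $l$. Write $\zeta_{j,l}=\zeta(a_j\mid S_l)$ and
\[
\E[\zeta_{j,l}^2]=h(a_j\mid S_l)+e_{j,l}.
\]
For Gaussian shocks, $e_{j,l}$ would be zero. We first show that
\begin{equation}\label{eq:excess}
e_{j,l}\geq0\qquad\text{and}\qquad\sum_{j\in[K]}e_{j,l}=O_P(K\delta^2).
\end{equation}

Fix $S=S_l$, and let $\xi_i=\rho_i-x_i$. This variable has mean zero, is uncorrelated with every shock, and has variance at most $J$. Let $\widehat\xi=\E[(\xi_i)_{i\in S}\mid v_S]$ and $w_j=(a_i^\top\Sigma_S^{-1}a_j)_{i\in S}$. Then
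\[
\zeta_{j,l}=a_j^\top\Sigma_S^{-1}v_S+w_j^\top\widehat\xi .
\]
The two terms are uncorrelated, and the first has variance $h(a_j\mid S)$. Hence $e_{j,l}=\E[(w_j^\top\widehat\xi)^2]\geq0$, and
\[
\sum_{j\in[K]}e_{j,l}\leq\Big\|\sum_{j\in[K]}w_jw_j^\top\Big\|\,\E[\|\widehat\xi\|^2]\leq\|A\|^2\|\Sigma_S^{-1}\|\,\E[\|\widehat\xi\|^2].
\]
Split $S$ into three nonrandom parts of nearly equal size. Each $i\in S$ lies outside two of them, and $h(a_i\mid\cdot)\leq4s\delta$ for every part, uniformly in $i$, w.p.a.1. Apply Lemma \ref{lem:rem} with $D=2$ to the shocks in $S$ alone. Since $\xi_i$ is orthogonal to affine functions of $x_i$,
\[
\E[\xi_ig(v_S)]^2=\E[\xi_iG_{i,2}(x_i)]^2\leq J(4Ls\delta)^2\,\E[g(v_S)^2]
\]
for all $g\in\mathcal G$. Thus $\E[\widehat\xi_i^2]\leq J(4Ls\delta)^2$, and \eqref{eq:excess} follows.

Next, let $F_j(g)=\E[\partial_{a_j}^Dg(v)]$. By Lemma \ref{lem:parts}, $F_j(g)=\E[g(v)\prod_{l\in\mathcal L}\zeta_{j,l}]$ for every $\mathcal L\subset[s]$ of size $D$. Products over different sets $\mathcal L$ are orthogonal. Averaging over these sets therefore gives
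\[
\|F_j\|^2\leq\binom sD^{-2}\sum_{\mathcal L}\prod_{l\in\mathcal L}\E[\zeta_{j,l}^2].
\]
Each factor is at most $2Js\delta$ w.p.a.1. Replacing the factors one at a time by $h(a_j\mid S_l)$ and using \eqref{eq:excess}, we obtain
\[
\sum_{j\in[K]}\|F_j\|^2\leq(1+o_P(1))\binom sD^{-1}K(s\delta)^D+O_P(K\delta^{D+1}).
\]

By \eqref{eq:rem}, $R_{j,D}=\kappa_{D+1}F_j/D!+R_{j,D+1}$. Lemma \ref{lem:rem}, applied with $D+1$ blocks that do not contain $j$, gives $\sum_j\|R_{j,D+1}\|^2=O_P(K\delta^{D+1})$. Since $\delta\to0$, the triangle inequality yields
\[
\tr\Gamma=\sum_{j\in[K]}\|R_{j,D}\|^2\leq(1+o_P(1))\,c_DK\,\frac{s^D}{D!\binom sD}.
\]
The last fraction tends to one as $s\to\infty$, and $\Gamma$ does not depend on $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The rank of $M_{D-1}$ is at most $p_{D-1}<K$, so $\bar V_{D-1}=\infty$. Passing to subsequences, we may assume that $p_{D-1}/K\to\omega$ and $K/p_D\to\tau$, with $\omega,\tau\in[0,1)$. Since $p_{D-1}/p_D\to0$, at least one of these limits is zero. Let $\gamma=(1-\omega)/(1-\tau)$, so that $c_DV^*\to\gamma$.

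\emph{Step 1: upper bound.} We show that $c_D\bar V_D\leq\gamma+o_P(1)$. If $\omega=0$, this follows from \eqref{eq:below} and Lemma \ref{lem:gram}(i).

Suppose that $\omega>0$, so that $\tau=0$, and fix $\epsilon\in(0,1/3)$. Apply Lemma \ref{lem:gram}(i) to the leading principal submatrix of $H_{D-1}$ of order $\lfloor(1-\epsilon)n_{D-1}\rfloor$. The trace of its inverse is at most $n_{D-1}/\epsilon$ w.p.a.1, so at most $\epsilon n_{D-1}$ of its eigenvalues are below $\epsilon^2$. By interlacing, \eqref{eq:below}, and $M_D\succeq M_{D-1}$, the largest $k=\lfloor(1-3\epsilon)n_{D-1}\rfloor$ eigenvalues of $M_D$ are at least $c_{D-1}\epsilon^2/2$ w.p.a.1. Since $c_D/c_{D-1}\to0$, they contribute $o_P(1)$ to $c_D\bar V_D$. By \eqref{eq:below} and Lemma \ref{lem:gram}(iii), the other eigenvalues contribute at most
\[
(1+o_P(1))\frac{K-k+\|H_D^{-1}-I\|_*}{K}=1-(1-3\epsilon)\omega+o_P(1).
\]
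As $\epsilon$ is arbitrary, the bound follows.

\emph{Step 2: lower bound.} By \eqref{eq:below}, the matrix $\Gamma/c_D-(1-o_P(1))H_D$ is positive semidefinite. By Lemmas \ref{lem:trace} and \ref{lem:gram}(i), its trace is $o_P(K)$. Hence
\begin{equation}\label{eq:close}
\|\Gamma/c_D-H_D\|_*=o_P(K).
\end{equation}
Let $U\subset\mathcal Z_{D-1}^\perp$ have dimension $K-p_{D-1}$, and write $X_U$ for the restriction of the quadratic form of $X$ to $U$. Fix $\eta>0$, and let $\Psi(X)=K^{-1}\tr[(X+\eta I)^{-1}]$. For positive semidefinite $X$ and $Y$, interlacing and the resolvent identity give
\[
\Psi(X)-\frac{p_{D-1}}{K\eta}\leq\Psi(X_U)\leq\Psi(X),\qquad|\Psi(X_U)-\Psi(Y_U)|\leq\frac{\|X-Y\|_*}{K\eta^2}.
\]
Since $M_U=\Gamma_U$, it follows from \eqref{eq:close} that $\Psi(M/c_D)\geq\Psi((H_D)_U)-o_P(1)$. If $\omega=0$, the right-hand side is at least $(1-\tau+\eta/(1-\tau))^{-1}-o_P(1)$ by Lemma \ref{lem:gram}(ii). If $\tau=0$, it equals $(1-\omega)/(1+\eta)+o_P(1)$ by Lemma \ref{lem:gram}(iii). In both cases, for a nonrandom $\chi(\eta)$ that tends to zero with $\eta$,
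\begin{equation}\label{eq:sandwich}
\gamma-\chi(\eta)-o_P(1)\leq\Psi(M/c_D)\leq c_D\bar V\leq c_D\bar V_D\leq\gamma+o_P(1).
\end{equation}
This proves the claims about $\bar V$ and $\bar V_D$.

\emph{Step 3: typical premia.} Let $X=c_DM^{-1}$ and normalize $\|\lambda\|=1$. The difference $\tr X-K\Psi(M/c_D)$ is a sum of nonnegative terms, one for each eigenvalue, and the largest term is at least $\|X\|-1/\eta$. By \eqref{eq:sandwich}, $\|X\|/K\leq\chi(\eta)+o_P(1)$ for every $\eta$. Thus $\|X\|=o_P(K)$. Given $A$, the variable $\lambda^\top X\lambda$ has mean $c_D\bar V$ and variance at most
\[
2\tr(X^2)/K^2\leq2\|X\|\tr(X)/K^2=o_P(1).
\]
Hence $c_DV(\lambda)\to_P\gamma$. Finally, $c_D(V_D(\lambda)-V(\lambda))$ is nonnegative, and its mean given $A$ is $o_P(1)$. It therefore converges to zero in probability.
\end{proof}

In the setting of Remark \ref{rem:small}, $\delta$ is bounded away from zero, and $\max_j\|a_j\|\leq\|A\|\leq3$ w.p.a.1. Lemma \ref{lem:poly} and \eqref{eq:theta} then give $M_2\succeq cH_2$ w.p.a.1 for a constant $c>0$. Since $K/n_2\to0$, Lemma \ref{lem:gram}(i) yields $\bar V_2=O_P(1)$.

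\section{Proof of Theorem \ref{thm:tails}}\label{app:tails}

\begin{proof}[Proof of part (i)]
Let $u_1,\dots,u_n$ be the support of $Z$. Any two of these unit vectors are either opposite or linearly independent. Since $d\geq2$, for almost every $A$ the vectors $A^\top u_k$ are nonzero and point in distinct directions. Choose disjoint open cones $O_k\subset\R^d$ around them, and define the events
\[
E_k(t)=\{v\in O_k,\ \|v\|>t\|A\|\}\subset\{\|x\|>t\}.
\]
In terms of $(\|x\|/t,x/\|x\|)$, the boundary of $E_k(t)$ has probability zero under the limit distribution, and the limit event $\{Z=u_k,\ Y\|A^\top u_k\|>\|A\|\}$ has positive probability. Moreover, $\Pr(\|x\|>2t)\leq\Pr(\|x\|>t)/4$ for all large $t$, because $\alpha>2$. Iterating this bound shows that $\|x\|/t$ is uniformly integrable given $\|x\|>t$. Consequently,
\[
t^{-1}\E[x\mid E_k(t)]\to\gamma_ku_k\qquad\text{for some }\gamma_k>0 .
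\]
The convex hull of these limits contains a ball around zero. For large $t$, the convex hull of the vectors $\E[x\mid E_k(t)]$ thus contains a ball around zero of radius proportional to $t$, and hence contains $-\lambda/\eta$. Write $-\lambda/\eta=\sum_k\pi_k\E[x\mid E_k(t)]$ with nonnegative weights that sum to one. Then
\[
m=1-\eta+\eta\sum_{k\in[n]}\pi_k\frac{\mathbf 1_{E_k(t)}}{\Pr(E_k(t))}
\]
is a bounded function of $f$, is at least $1-\eta$, has mean one, and solves \eqref{eq:price}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $P$ be the orthogonal projection on the column space of $A$, so that $\sum_jP_{jj}\leq d$. Fix $j$ with $P_{jj}<1$. The identity $PA=A$ gives $a_j=\sum_{i\neq j}w_ia_i$, where $w_i=P_{ji}/(1-P_{jj})$ and $\|w\|^2=P_{jj}/(1-P_{jj})$.

Let $\tilde q_y$ be the density of $(x_i+yw_i)_{i\neq j}$. The distribution of $v$ given $x_j=y$ is the image of $\tilde q_y$ under a linear map that does not depend on $y$. The derivative of $\tilde q_0^{1/2}$ in the direction $w$ has squared $L^2$ norm at most $J\|w\|^2/4$. Hence
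\[
\int\big(\tilde q_y^{1/2}-\tilde q_{y'}^{1/2}\big)^2\leq J\|w\|^2(y-y')^2/4 .
\]
For bounded $g$, let $G(y)=\E[g(v)\mid x_j=y]$ and $\bar G(y)=\E[g(v)^2\mid x_j=y]$. Factoring $\tilde q_y-\tilde q_{y'}$ as a difference of squares and using the Cauchy-Schwarz inequality gives
\[
|G(y)-G(y')|\leq\tfrac12\sqrt J\,\|w\|\,|y-y'|\,\big(2\bar G(y)+2\bar G(y')\big)^{1/2}.
\]
Let $x_j'$ be an independent copy of $x_j$. Since $\E[(x_j-x_j')^4]\leq2k_4+6$,
\[
|\E[x_jg(v)]|=\tfrac12\big|\E[(x_j-x_j')(G(x_j)-G(x_j'))]\big|\leq\tfrac12\sqrt{J(2k_4+6)}\,\|w\|\,\E[g(v)^2]^{1/2}.
\]
Therefore, $M_{jj}(1-P_{jj})\leq(C_0-1)P_{jj}$. As $M_{jj}\leq1$, we get $M_{jj}\leq C_0P_{jj}$, which also holds when $P_{jj}=1$. Summing over $j$ bounds $\tr M$, and $\bar V\geq K/\tr M$ by Jensen's inequality.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

Both lemmas use known techniques. The first is the exchange argument from optimal design (see Madan et al., 2019). The second is the leave-one-out argument for sample covariance matrices (see Bai and Zhou, 2008).

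\begin{lemma}\label{lem:subset}
Let $\mathcal I\subset[K]$ and $|\mathcal I|>n\geq2d$. There is a set $S\subset\mathcal I$ of size $n$ such that $h(a_j\mid S)\leq2d/n$ for all $j\in\mathcal I\setminus S$.
\end{lemma}

\begin{proof}
Work in the span of $\{a_i\colon i\in\mathcal I\}$, which has dimension $d'\leq d$. The case $d'=0$ is trivial. Choose $S$ of size $n$ to maximize $\det\Sigma_S$, which is then positive, and let $h_{ij}=a_i^\top\Sigma_S^{-1}a_j$. Replacing $i\in S$ by $j\in\mathcal I\setminus S$ multiplies the determinant by $(1-h_{ii})(1+h_{jj})+h_{ij}^2$, so this number is at most one. Sum over $i\in S$, using $\sum_ih_{ii}=d'$ and $\sum_ih_{ij}^2=h_{jj}$. This gives $(n-d')(1+h_{jj})+h_{jj}\leq n$. Hence $h(a_j\mid S)=h_{jj}\leq d'/(n-d'+1)\leq2d/n$.
\end{proof}

\begin{lemma}\label{lem:gram}
Fix $\ell\geq1$, and let $n=\binom d\ell$. Let $\varphi_1,\dots,\varphi_k$ be independent copies of the vector $\varphi$ of all products of $\ell$ distinct coordinates of $y\sim N(0,I_d)$, and let $H=(\varphi_i^\top\varphi_j/n)_{i,j\in[k]}$. If $d\to\infty$ and $k/n\to\tau\in[0,1)$, then:

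(i) $\tr(H)/k\to_P1$ and $\tr(H^{-1})/k\to_P1/(1-\tau)$;

(ii) $\tr[(H+\eta I)^{-1}]/k\geq(1-\tau+\eta/(1-\tau))^{-1}-o_P(1)$ for every $\eta>0$;

(iii) if $\tau=0$, then $\|H-I\|_*+\|H^{-1}-I\|_*=o_P(k)$.
\end{lemma}

\begin{proof}
Let $X$ be nonrandom with $I\succeq X\succeq0$. Then $\E[\varphi^\top X\varphi]=\tr X$. We have $\|\varphi\|\leq\|y\|^\ell$, and the Jacobian of $\varphi$ has spectral norm at most $\ell\|y\|^{\ell-1}$. The Gaussian Poincar\'e inequality gives
\[
\Var(\varphi^\top X\varphi)\leq4\ell^2\E[\|y\|^{4\ell-2}]=O(n^2/d).
\]
For a Gaussian polynomial of degree at most $2\ell$ and $r\geq2$, the $L^r$ norm is at most $(r-1)^\ell$ times the $L^2$ norm (Janson, 1997, Chapter 5). With $r=2\ell+2$, Markov's inequality yields, for each $\epsilon>0$ and uniformly in $X$,
\begin{equation}\label{eq:conc}
\Pr(|\varphi^\top X\varphi-\tr X|>\epsilon n)=O(d^{-\ell-1})=o(1/k).
\end{equation}
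Taking $X=I$ and a union bound gives $\tr(H)/k\to_P1$.

For $k\leq n$, the matrix $H$ is almost surely invertible, because a nonzero polynomial in $y$ is almost surely nonzero. Let $\Phi_j$ have rows $\varphi_i^\top/\sqrt n$ for $i\neq j$, and let $H_{-j}=\Phi_j\Phi_j^\top$. For $\eta\geq0$, the Schur complement formula gives
\[
[(H+\eta I)^{-1}]_{jj}=\frac1{\eta+\varphi_j^\top X_j\varphi_j/n},\qquad X_j=I-\Phi_j^\top(H_{-j}+\eta I)^{-1}\Phi_j .
\]
The matrix $X_j$ is independent of $\varphi_j$, satisfies $I\succeq X_j\succeq0$, and has trace
\[
n-k+1+\eta\tr[(H_{-j}+\eta I)^{-1}].
\]
By \eqref{eq:conc}, $\max_j|\varphi_j^\top X_j\varphi_j-\tr X_j|=o_P(n)$. Setting $\eta=0$ completes the proof of (i). For $\eta>0$, interlacing gives $\tr[(H_{-j}+\eta I)^{-1}]\leq\tr(H^{-1})$. Each denominator is then at most $\eta+1-\tau+\eta\tau/(1-\tau)+o_P(1)$, which proves (ii).

If $\tau=0$, part (i) shows that the eigenvalues $\sigma_i$ of $H$ satisfy
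\[
\sum_{i\in[k]}(\sigma_i-1)^2/\sigma_i=\tr H+\tr(H^{-1})-2k=o_P(k).
\]
By the Cauchy-Schwarz inequality, $\|H-I\|_*^2$ and $\|H^{-1}-I\|_*^2$ are at most this sum times $\tr H$ and $\tr(H^{-1})$, respectively. This proves (iii).
\end{proof}

\end{document}
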